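# L-CAMP without the smoothness condition: compactly supported $C^\infty$ duals of wavelet frames

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The L-CAMP systems of Hur and Ron are piecewise-constant wavelet systems built from two finite filters of order at least two. Their performance was established under a smoothness condition on an auxiliary refinable function. We prove that this condition is not needed. In every dimension, every such system has a dual wavelet frame whose mother wavelets are compactly supported and infinitely differentiable. Its Bernstein-type performance therefore equals its number of vanishing moments, which is the largest value possible. For system V, the published bound 2.02 becomes the exact value 4. These facts follow from a necessary and sufficient condition for the existence of such duals. The condition applies to every dyadic system of mean-zero wavelets derived by finite masks from one compactly supported refinable function of positive Sobolev smoothness. Under a nondegeneracy assumption at the origin, it says that the highpass modulation matrix has full column rank somewhere on each line through the origin.**

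*Index Terms*— **wavelets, multidimensional wavelets, dual wavelet frames, L-CAMP, performance, Bernstein inequality, extension principles.**

## I. Introduction

A finite set $\Psi\subset L_2(\mathbb R^n)$ of mother wavelets generates the system
$$X(\Psi):=\{\psi_{j,k}:=2^{jn/2}\psi(2^j\cdot-k):\ \psi\in\Psi,\ j\in\mathbb Z,\ k\in\mathbb Z^n\}.$$
Two numbers describe how well the coefficients $\langle f,\psi_{j,k}\rangle$ record the smoothness of $f$. The Jackson-type performance $s_J$ is the order up to which smoothness forces the coefficients to decay. The Bernstein-type performance $s_B\le s_J$ is the order up to which the converse holds as well. The first is read off from the vanishing moments. The second is usually estimated by exhibiting a smooth dual frame, and that is much harder.

Hur and Ron [10] introduced the L-CAMP systems, for which the sum $\operatorname{vol}(\Psi)$ of the support volumes is very small in high dimension. Each system is determined by a filter of order $s\ge2$ and a filter of accuracy $N\ge2$. The two filters also determine a refinable distribution $\widetilde\phi$. If $\widetilde\phi$ has Hölder smoothness $\eta>0$, then [10] shows that the system is a frame, that it has duals of every smoothness below $\eta$, and that $s_B\ge\min\{s,N,\eta\}$. Obtaining a large $\eta$ is identified there as the main difficulty of the theory, and half of the examples use longer filters for this purpose.

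We determine how far these conclusions can be improved.

(1) Every L-CAMP system has a dual wavelet frame with mother wavelets in $C_c^\infty(\mathbb R^n)$. Nothing is assumed about $\widetilde\phi$, which need not even be integrable.

(2) Every L-CAMP system has $s_B=s_J=\min\{s,N\}$, where $s$ and $N$ are the exact orders of its filters.

(3) For all finite-mask systems (Definition 1), the existence of a $C_c^\infty$ dual is equivalent to two identities between trigonometric polynomials. When these cannot be satisfied, the smoothness of the compactly supported dual wavelet frames has a finite upper bound.

Table I shows the effect of (2) on the examples of [10].

**TABLE I.** The eight systems of [10], for $n\ge3$. All rows except the last are taken from [10]. The cost is the limit, as $n\to\infty$, of the number of operations per entry.

| | I | II | III | IV | V | VI | VII | VIII |
|---|---|---|---|---|---|---|---|---|
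| $\operatorname{vol}(\Psi)<$ | 5 | 6 | $n+8$ | $2n+9$ | $2n+9$ | $3n+9$ | $6n+14$ | $7n+13$ |
| cost | 7 | 7 | 11 | 11 | 11 | 11 | 15 | 15 |
| $s_J$ | 2 | 2 | 3 | 3 | 4 | 4 | 4 | 4 |
| earlier bound, $s_B\ge$ | 1.41 | 2 | 2.35 | 3 | 2.02 | 2.03 | 4 | 3.76 |
| **exact $s_B$** | **2** | **2** | **3** | **3** | **4** | **4** | **4** | **4** |

It is known that redundancy can raise $s_B$. Hur and Ron [9] constructed a piecewise-constant frame with $s_B=s_J=1$. Garrigós, Seeger and Ullrich [7] showed that the univariate Haar system, together with its half-shifts, characterizes Besov and Triebel–Lizorkin spaces of smoothness below 1. The later Riesz bases of Hur and Ron [11] have Jackson-type performance $k$ and volume below $k+1$, but a basis has only one dual, so there is no freedom to make it smoother.

In the extension principles [13], [5], [4], and in the CAP theory [8] behind [10], the dual wavelets come from a refinable function. With finite masks, such duals have only finite smoothness. Smooth dual pairs without compact support can be obtained in the band-limited setting [12]. Here the system $X(\Psi)$ is prescribed, and the generator of the dual is required to be refinable only modulo a trigonometric polynomial that records the redundancy. We have not found the resulting criterion in the literature.

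We use the following notation. The Fourier transform is $\widehat f(\omega):=\int f(t)e^{-i\omega\cdot t}dt$, and $z_l:=e^{-i\omega(l)}$. The ring $\mathcal T$ of $2\pi$-periodic trigonometric polynomials is identified with the ring of Laurent polynomials in $z=(z_1,\dots,z_n)$, and $z^2:=(z_1^2,\dots,z_n^2)$. We put $\mathbf E:=\{0,1\}^n$ and $\Gamma:=\pi\mathbf E$, and write $\mathbf e_l$ for the $l$th unit vector. A *line* always means a set $\mathbb R\theta$ with $\theta\in\mathbb R^n\setminus0$.

The paper is organized as follows. Section II recalls the L-CAMP systems and computes the rank of their modulation matrix. Section III contains the main theorems, and Section IV gives examples. The two longer proofs are in the appendices.

## II. The L-CAMP system and its modulation matrix

We begin with the general class of systems under study. Here $W_2^\varepsilon$ is the usual Sobolev space.

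*Definition 1:* Let $\phi$ be compactly supported, with $\widehat\phi(0)=1$ and $\phi\in W_2^\varepsilon(\mathbb R^n)$ for some $\varepsilon>0$. Let $\Psi=\{\psi_1,\dots,\psi_L\}$. We call $X(\Psi)$ a *finite-mask system* if
$$\widehat\phi(2\cdot)=\tau_c\widehat\phi,\qquad \widehat\psi_i(2\cdot)=t_i\widehat\phi,$$
with $\tau_c,t_i\in\mathcal T\setminus0$ and $t_i(0)=0$. Its number of vanishing moments, $s(\Psi)$, is the least order of vanishing of the $t_i$ at the origin.

For $t\in\mathcal T$, define the row vector
$$[t](\omega):=\big(\overline{t(\omega+\gamma)}\big)_{\gamma\in\Gamma}.$$
Let $\delta$ be the row with entry 1 at $\gamma=0$ and entry 0 elsewhere. The highpass *modulation matrix* $H(\omega)$ is the $L\times2^n$ matrix with rows $[t_i](\omega)$. Its column $\gamma=0$ vanishes at the origin. We call the system *regular* if
$$[\tau_c](0)=\delta\qquad\text{and}\qquad\operatorname{rank}H(0)=2^n-1.$$

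In an L-CAMP system [10], $\phi$ is the characteristic function of the unit cube, so $\tau_c=2^{-n}\sum_{\nu\in\mathbf E}z^\nu$. Two further masks are chosen:

- the *enhancement mask* $\tau_e\in\mathcal T$, for which $1-\overline{\tau_e(2\cdot)}\tau_c$ has a zero of exact order $s\ge2$ at the origin;
- the univariate *main mask* $\tau$, whose filter is finite and supported on the odd integers, and for which $1-\tau$ has a zero of exact order $N\ge2$ at the origin.

Up to the common factor $2^{-n/2}$, the $2^n$ wavelet masks are
$$t_0=1-\overline{\tau_e(2\cdot)}\,\tau_c,\qquad t_\nu(\omega)=z^\nu\Big(1-\overline{\tau(\omega(\lceil\nu\rceil))}\Big),\quad\nu\in\mathbf E\setminus0, \tag{1}$$
where $\lceil\nu\rceil:=\max\{l:\nu(l)=1\}$. This is a finite-mask system with $s(\Psi)=\min\{s,N\}$.

*Lemma 1:* Every L-CAMP system is regular, and every line contains a point at which its modulation matrix has rank $2^n$.

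*Proof:* Since the main filter lives on the odd integers, there is a univariate Laurent polynomial $u$ with $u(e^{-2ix})=e^{-ix}\overline{\tau(x)}$. Put $v:=(1+u)/2$, and define the Laurent polynomial $P_e$ by $P_e(z^2)=\overline{\tau_e(2\omega)}$. Then
$$t_\nu=z^\nu-u(z_l^2)z^{\nu-\mathbf e_l},\qquad l=\lceil\nu\rceil,\quad\nu\ne0.$$

Fix $\omega$, and consider the equations $\sum_\gamma t_\nu(\omega+\gamma)y_\gamma=0$, $\nu\in\mathbf E$. Make the invertible change of variables
$$x_\nu:=\sum_{\gamma\in\Gamma}e^{-i\nu\cdot(\omega+\gamma)}y_\gamma .$$
The equations with $\nu\neq0$ become $x_\nu=u(z_l^2)x_{\nu-\mathbf e_l}$. Their solutions are $x_\nu=x_0\prod_lu(z_l^2)^{\nu(l)}$, with $x_0$ free. The remaining equation is then $\Delta(\omega)x_0=0$, where
$$\Delta(\omega):=1-P_e(z^2)\prod_{l=1}^nv(z_l^2). \tag{2}$$
Thus $H(\omega)$ has rank $2^n$ if $\Delta(\omega)\ne0$, and rank $2^n-1$ otherwise. Since $H(0)$ has a zero column and $[\tau_c](0)=\delta$, the system is regular.

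As $N\ge2$, we have $u(e^{-2ix})=1-ix+O(x^2)$. Hence $v(1)=1$ and $v'(1)=1/4$. A monomial that takes the value 1 at the point 1 has an integer derivative there. So $v$ is not a monomial, and it has a zero $w_0\in\mathbb C\setminus0$.

Given a line $\mathbb R\theta$, choose $l$ with $\theta(l)\ne0$. By (2), $x\mapsto\Delta(x\theta)$ extends to an entire function. This function equals 1 at every complex $x$ with $e^{-2ix\theta(l)}=w_0$. It therefore does not vanish identically on $\mathbb R$. □

*Remark.* The last step does not depend on the enhancement mask. It does depend on $N\ge2$: the choice $u=P_e=1$, which has $N=1$, gives $\Delta\equiv0$. □

## III. Performance analysis

### A. Performance and smooth duals

For $f\in L_2(\mathbb R^n)$ and $\alpha\in\mathbb R$, define the possibly infinite quantities
$$|f|_\alpha^2:=\int|\omega|^{2\alpha}|\widehat f(\omega)|^2d\omega,\qquad \|f\|_{\Psi,\alpha}^2:=\sum_{\psi\in\Psi}\sum_{j,k}4^{j\alpha}|\langle f,\psi_{j,k}\rangle|^2 .$$
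The Jackson and Bernstein inequalities of order $\alpha$ are, respectively,
$$\|f\|_{\Psi,\alpha}\le C|f|_\alpha,\qquad f\in L_2(\mathbb R^n), \tag{3}$$
$$|f|_\alpha\le C\|f\|_{\Psi,\alpha},\qquad f\in L_2(\mathbb R^n). \tag{4}$$
As in [10], $s_J$ is the supremum of the $\alpha>0$ for which (3) holds, and $s_B$ is the supremum of those for which both hold.

The system is *Bessel* if (3) holds for $\alpha=0$, and it is a *frame* if (4) holds for $\alpha=0$ too. Two Bessel systems $X(\Psi)$ and $X(\Psi^d)$, with $\Psi^d=(\psi_1^d,\dots,\psi_L^d)$, are *dual* if
$$\langle f,g\rangle=\sum_{i,j,k}\langle f,(\psi_i)_{j,k}\rangle\langle(\psi_i^d)_{j,k},g\rangle,\qquad f,g\in L_2(\mathbb R^n). \tag{5}$$
Both are then frames.

The next lemma is of a standard kind. A proof is included in Appendix II.

*Lemma 2:* Every finite-mask system is Bessel and has $s_J=s(\Psi)$. Every wavelet system generated by finitely many mean-zero $C_c^\infty$ functions is Bessel. If a finite-mask system has a dual with $\Psi^d\subset C_c^\infty$, then (3) holds for $0\le\alpha<s(\Psi)$ and (4) holds for all $\alpha\ge0$. In that case $s_B=s_J$.

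### B. The dual system

*Theorem 1:* For a finite-mask system $X(\Psi)$, the following are equivalent.

(a) $X(\Psi)$ has a dual wavelet frame with $\Psi^d\subset C_c^\infty(\mathbb R^n)$.

(b) For every $r>0$, it has a dual wavelet frame for which each $\widehat{\psi_i^d}$ is a $C^\infty$ function that is $O(|\omega|^{-r})$ at infinity.

(c) There exist $p,q,\zeta,a_i,b_i\in\mathcal T$ such that
$$p\,\delta=q\,[\tau_c]+\sum_ia_i[t_i],\qquad p(0)=q(0)=1,\quad a_i(0)=0, \tag{6}$$
$$\zeta\,\delta=\sum_ib_i[t_i], \tag{7}$$
and $\zeta$ does not vanish identically on any line.

The proof is in Appendix I. Compactly supported $C^r$ functions meet the requirement in (b). Hence, if compactly supported duals of every finite smoothness exist, there is a single one of infinite smoothness.

For regular systems, condition (c) is a rank test.

*Corollary 1:* A regular finite-mask system has a dual wavelet frame in $C_c^\infty$ if and only if every line contains a point at which $\operatorname{rank}H=2^n$.

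*Proof:* Choose $2^n-1$ rows of $H$ that are independent at the origin. Together with $[\tau_c]$, they form a square matrix that is invertible near the origin. Cramer's rule expresses $p\delta$ as a $\mathcal T$-combination of its rows, where $p$ is its determinant, normalized so that $p(0)=1$. Since $[\tau_c](0)=\delta$, independence at the origin gives $q(0)=1$ and $a_i(0)=0$. So (6) always holds.

Suppose that the rank condition holds. Then $\zeta:=\det(H^*H)$ vanishes identically on no line, and the identity $\zeta\delta=\big(\delta\operatorname{adj}(H^*H)H^*\big)H$ is (7).

Conversely, assume (c). By analyticity, each line contains points arbitrarily close to the origin at which $\zeta q\ne0$. At such a point, (7) and (6) put $\delta$ and then $[\tau_c]$ in the row space of $H$. Close to the origin this forces rank $2^n$. □

*Discussion.* When $p=1$, the classical construction takes the dual generator to be the refinable function with mask $q$. Identity (7) allows an error in the refinement equation, provided that the error is a multiple of $\zeta$. Transporting errors across scales also allows multiples of $\zeta(2\cdot)$, $\zeta(4\cdot)$, and so on. If $\zeta$ vanishes on no line, finitely many of these dilates have no common zero in a punctured neighborhood of the origin. What is left of the refinement equation can then be met by prescribing finitely many moments. If $\zeta$ must vanish on a line, the refinement equation stays in force along that line and limits the smoothness. □

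### C. The exact performance of L-CAMP systems

*Theorem 2:* Let $n\ge1$, and let $X(\Psi)$ be an L-CAMP system (1) whose filters have exact orders $s\ge2$ and $N\ge2$. Then $X(\Psi)$ is a frame, and it has a dual wavelet frame with $\Psi^d\subset C_c^\infty(\mathbb R^n)$. Both (3) and (4) hold for $0\le\alpha<\min\{s,N\}$, and
$$s_B=s_J=\min\{s,N\}.$$

*Proof:* Lemma 1 and Corollary 1 provide the dual. Now apply Lemma 2. □

*Remark.* The constants in (3) and (4) depend on $n$, $\alpha$ and the filters, and we give no bound on the supports of the duals. The fast decomposition and inversion of [10] do not use the dual frame, so they are unchanged. Theorem 2 makes no claim about applying that inversion to *altered* coefficients, where the smoothness of $\widetilde\phi$ may still matter. □

## IV. Examples

*The systems of Table I.* Bernstein-type performance 4 is attained by system V, with volume below $2n+9$ and cost 11. In [10] it was obtained only for system VII, with volume bound $6n+14$ and cost 15. In the same way, system III can replace system IV, and system I can replace system II. The smoothing filters in systems II, IV, VII and VIII are thus not needed for performance.

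*Arbitrary performance.* For the enhancement mask to have order at least $s$, it suffices to prescribe the moments of degree below $s$ of its filter. This is a linear system, solvable on any subset of $\mathbb Z^n$ that is unisolvent for polynomials of degree below $s$. Lagrange interpolation at $s$ odd integers gives a main filter with $N\ge s$. By Theorem 2, every such pair yields $s_B\ge s$.

*Systems outside the scope of [10].* The distribution $\widetilde\phi$ has the mask $M:=\tau_e\prod_l(1+\tau(\omega(l)))/2$. Start from any system in Table I and add $K(1-z_1)^{s+1}$ to $\tau_e$, with $K>0$. This does not change $s$. With $\omega_0:=\frac{2\pi}3\mathbf e_1$, the refinement equation gives
$$\widehat{\widetilde\phi}(4^j\omega_0)=\big(M(\omega_0)M(-\omega_0)\big)^j\,\widehat{\widetilde\phi}(\omega_0).$$
For these main filters, $1+\tau$ vanishes on $\mathbb R$ only at odd multiples of $\pi$. Hence $|M(\omega_0)M(-\omega_0)|>1$ for large $K$, and $\widehat{\widetilde\phi}(\omega_0)=\prod_{j\ge1}M(2^{-j}\omega_0)$ is nonzero for all but countably many $K$. For such $K$ the Fourier transform of $\widetilde\phi$ is unbounded, so $\widetilde\phi\notin L_1$. The performance is nevertheless that of Table I.

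*One extra wavelet.* By Corollary 1, a regular system with $2^n-1$ mother wavelets never has a $C_c^\infty$ dual. The L-CAMP count $2^n$ is thus minimal among regular systems.

Conversely, take any regular system, for instance a tensor-product Daubechies basis, and add the wavelet with mask
$$\Big(\sum_l\sin^2\omega(l)\Big)^{s(\Psi)}\tau_c(\omega).$$
In a punctured neighborhood of the origin, its row is a nonzero multiple of $[\tau_c]$. The enlarged system therefore has a $C_c^\infty$ dual and $s_B=s(\Psi)$.

*Half-shifts.* Let $n=1$, and let $X(\{\psi\})$ be regular, with wavelet mask $t$. For $\Psi=\{\psi,\psi(\cdot-\frac12)\}$ we have $|\det H|=2|t\,t(\cdot+\pi)|\not\equiv0$. So the twice oversampled system has a $C_c^\infty$ dual and $s_B=s_J$. In the $L_2$-Sobolev scale, this extends the oversampling result of [7] from the Haar wavelet to all Daubechies wavelets.

*Tight framelets.* If the masks satisfy the Unitary Extension Principle, then $H^*H=I-[\tau_c]^*[\tau_c]$. The system is regular, and
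$$\det H^*H=1-\sum_{\gamma\in\Gamma}|\tau_c(\cdot+\gamma)|^2 .$$
A $C_c^\infty$ dual exists exactly when this function vanishes identically on no line. For $\tau_c=\big(\frac{1+z_1}2\big)^2\frac{1+z_2}2$, it equals $\frac12\sin^2\omega(1)$. Here $H$ has full rank almost everywhere, yet no $C_c^\infty$ dual exists.

## Appendix I. Proof of Theorem 1

We use two known results. Given $\Psi$ and $\Psi^d$, put
$$S_k(\omega):=\sum_i\widehat{\psi_i^d}(\omega)\,\overline{\widehat\psi_i(\omega+2\pi k)},\qquad k\in\mathbb Z^n.$$

*Result 1 ([13], [2]):* Two Bessel systems $X(\Psi)$ and $X(\Psi^d)$ are dual if and only if, for almost every $\omega$,
$$\sum_{j\in\mathbb Z}S_0(2^j\omega)=1,\qquad\sum_{j\ge0}S_{2^jk}(2^j\omega)=0\quad(k\in\mathbb Z^n\setminus2\mathbb Z^n). \tag{8}$$

*Result 2 (Krull; [1, Theorem 10.17]):* Let $\mathfrak m$ be an ideal of a Noetherian ring, and let $\mathcal M$ be a finitely generated module. Then each element of $\bigcap_K\mathfrak m^K\mathcal M$ is annihilated by an element of $1+\mathfrak m$.

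We need three lemmas. The first passes from smooth identities to polynomial ones.

*Lemma 3:* Let $y_0,\dots,y_m\in\mathcal T^d$ and $\omega_0\in\mathbb R^n$. Suppose that $y_0=\sum_{k\ge1}g_ky_k$ near $\omega_0$, with $C^\infty$ functions $g_k$. Then $py_0=\sum_{k\ge1}p_ky_k$ for some $p,p_k\in\mathcal T$ with $p(\omega_0)=1$.

*Proof:* Let $\mathfrak m\subset\mathcal T$ be the ideal of elements that vanish at $\omega_0$, and let $\mathcal M:=\mathcal T^d/\sum_{k\ge1}\mathcal Ty_k$. Replace each $g_k$ by a trigonometric polynomial with the same derivatives of order below $K$ at $\omega_0$. The error in the identity then vanishes to order $K$ at $\omega_0$, so its entries lie in $\mathfrak m^K$. The class of $y_0$ thus lies in $\mathfrak m^K\mathcal M$ for every $K$. Apply Result 2. □

In the second lemma, elements of $\mathcal T$ are regarded as entire functions on $\mathbb C^n$.

*Lemma 4:* Let $\zeta\in\mathcal T$.

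(i) If $\zeta(x\theta)=0$ for all $x\in\mathbb R$ and some $\theta\in\mathbb C^n\setminus0$, then the same holds for some $\theta\in\mathbb Z^n\setminus0$.

(ii) If $\zeta$ vanishes identically on no line, then there is $D$ such that $\zeta(2^k\cdot)$, $0\le k\le D$, have no common zero in some punctured neighborhood of $0$ in $\mathbb C^n$.

*Proof:* (i) Write $\zeta=\sum_kc_kz^k$, and group the finitely many exponents by the value of $k\cdot\theta$. Distinct exponentials are linearly independent, so the coefficients in each group sum to zero. Consider the equations $(k-k')\cdot\theta'=0$, for $k,k'$ in the same group. They have integer coefficients and the nonzero solution $\theta$. Hence they have a nonzero integer solution $\theta'$, and $\zeta$ vanishes on $\mathbb R\theta'$.

(ii) Let $\zeta=\sum_{d\ge0}P_d$ be the expansion into homogeneous polynomials. By (i), the $P_d$ have no common zero on the unit sphere of $\mathbb C^n$. By compactness and homogeneity, there are $D$ and $c>0$ with
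$$\max_{d\le D}|P_d(\omega)|\ge c|\omega|^D,\qquad|\omega|\le1.$$
On the other hand,
$$\zeta(2^k\omega)=\sum_{d=0}^D2^{kd}P_d(\omega)+O(|\omega|^{D+1}),\qquad0\le k\le D.$$
The Vandermonde matrix $(2^{kd})_{k,d}$ is invertible. So at a common zero with $|\omega|\le1$ we have $\max_{d\le D}|P_d(\omega)|\le C|\omega|^{D+1}$. Thus $\omega=0$ or $|\omega|\ge c/C$. □

Let $\mathcal P$ be the space of Fourier transforms of $C_c^\infty(\mathbb R^n)$ functions, and let $\mathcal P_0:=\{Y\in\mathcal P:Y(0)=0\}$. Both spaces are invariant under dilations, and under multiplication by the Fourier transform of any compactly supported distribution. We recall two elementary properties.

(P1) Any Taylor polynomial at the origin is that of some member of $\mathcal P$.

(P2) If $Y\in\mathcal P$ is $O(|\omega|^K)$ at the origin, then $Y=\sum_{|\beta|=K}\omega^\beta Y_\beta$ with $Y_\beta\in\mathcal P$.

To see this, let $\rho$ be the transform of a univariate test function with $\rho(0)=1$, and put $R(\omega):=\prod_l\rho(\omega(l))$. Polynomial multiples of $R$ give (P1).

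For (P2), note that $Y(\omega)-\rho(\omega(1))Y(0,\omega(2),\dots,\omega(n))$ is the transform of a test function whose integral in the first variable vanishes. It therefore lies in $\omega(1)\mathcal P$. Treating the other variables in turn gives $Y\in Y(0)R+\sum_l\omega(l)\mathcal P$. After $K$ iterations, $Y=TR+\sum_{|\beta|=K}\omega^\beta Y_\beta$ with a polynomial $T$ of degree below $K$. The hypothesis forces $T=0$.

The third lemma is the main step.

*Lemma 5:* Let $p,q,\zeta\in\mathcal T$, with $p(0)=q(0)=1$ and with $\zeta$ vanishing identically on no line. Define
$$\Lambda U:=p\,U(2\cdot)-q(\cdot/2)\,U .$$
Then there are $U\in\mathcal P$ with $U(0)=1$, and $V\in\mathcal P_0$, such that $\Lambda U=\zeta V$.

*Proof:* Put $\mathcal N:=\Lambda\mathcal P_0+\zeta\mathcal P_0$. It suffices to find $U_0\in\mathcal P$ with $U_0(0)=1$ and $\Lambda U_0\in\mathcal N$. Indeed, if $\Lambda U_0=\Lambda U_1+\zeta V$ with $U_1,V\in\mathcal P_0$, we take $U:=U_0-U_1$.

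*Step 1: errors that can be removed.* The set
$$\mathfrak b:=\{c\in\mathcal T:\ c\,\mathcal P_0\subset\mathcal N\}$$
is an ideal containing $\zeta$. For $c\in\mathfrak b$ and $Y\in\mathcal P_0$,
$$p\,c(2\cdot)\,Y=\Lambda\big(c\,Y(\cdot/2)\big)+c\,q(\cdot/2)\,Y(\cdot/2)\in\mathcal N .$$
So $p\,c(2\cdot)\in\mathfrak b$. By induction, $\mathfrak b$ contains, for each $k\ge0$, an element $c_k\zeta(2^k\cdot)$ with $c_k\in\mathcal T$ and $c_k(0)=1$.

Let $Z\subset(\mathbb C\setminus0)^n$ be the zero set of $\mathfrak b$ in the variable $z$. By Lemma 4(ii), $Z$ misses a punctured neighborhood of $\mathbf 1:=(1,\dots,1)$. An irreducible complex variety of positive dimension has no isolated points, so $Z\setminus\{\mathbf 1\}$ is an algebraic set. Hence some $\kappa_0\in\mathcal T$ vanishes on it and equals 1 at $z=\mathbf 1$.

Each $\kappa_0(1-z_l)$ vanishes on $Z$. By the Nullstellensatz, there is $m\ge1$ such that, with $\kappa:=\kappa_0^m$,
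$$\kappa\,(1-z_l)^m\,\mathcal P_0\subset\mathcal N,\qquad l=1,\dots,n. \tag{9}$$

*Step 2: a function whose error can be removed.* The product
$$U_*(\omega):=\prod_{j\ge1}\frac{q(2^{-j-1}\omega)}{p(2^{-j}\omega)}$$
is analytic near the origin. It satisfies $U_*(0)=1$ and $\Lambda U_*=0$ there. Let
$$B(\omega):=\prod_{l=1}^n\Big(\frac{1-z_l}{i\omega(l)}\Big)^m,\qquad K:=nm+1.$$
The function $B$ is the transform of a tensor-product B-spline, and $B(2\cdot)=B\prod_l\big(\frac{1+z_l}2\big)^m$. By (P1), there is $Q\in\mathcal P$ such that, near the origin,
$$U_0:=\kappa\,\kappa(\cdot/2)\,B\,Q=U_*+O(|\omega|^K).$$
Then $U_0\in\mathcal P$, $U_0(0)=1$, and $\Lambda U_0=\kappa BY$, where
$$Y:=p\,\kappa(2\cdot)\,Q(2\cdot)\prod_l\Big(\frac{1+z_l}2\Big)^m-q(\cdot/2)\,\kappa(\cdot/2)\,Q\ \in\mathcal P.$$

Since $\Lambda U_0=O(|\omega|^K)$ and $(\kappa B)(0)=1$, also $Y=O(|\omega|^K)$. A multi-index of length $K$ has an entry larger than $m$. So (P2) gives $Y=\sum_l(i\omega(l))^mY_l$ with $Y_l\in\mathcal P_0$.

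Let $B_l$ be the product defining $B$ with its $l$th factor omitted. It is the transform of a compactly supported measure, so $B_lY_l\in\mathcal P_0$. By (9),
$$\Lambda U_0=\sum_l\kappa\,(1-z_l)^m\,B_lY_l\in\mathcal N .\qquad\square$$

*Proof of Theorem 1:* The implication (a)⇒(b) is clear. The other two implications pass through the identity
$$F\,\delta=F(2\cdot)\,[\tau_c]+\sum_iG_i\,[t_i],\qquad G_i:=\widehat{\psi_i^d}(2\cdot). \tag{10}$$
This is a form of the mixed extension principle [13], [5] in which $F$ need not be the transform of a refinable function. Given $F$, we write
$$A_k(\omega):=F(\omega)\,\overline{\widehat\phi(\omega+2\pi k)}.$$

**(c)⇒(a).** Take $U$ and $V$ from Lemma 5, and put
$$F:=q(\cdot/2)\,U,\qquad G_i:=a_iU(2\cdot)-b_iV.$$
Then $F\in\mathcal P$, $F(0)=1$ and $G_i\in\mathcal P_0$. By (6) and (7),
$$F\delta-F(2\cdot)[\tau_c]=-(\Lambda U)\,\delta+\sum_ia_iU(2\cdot)[t_i]=\sum_iG_i[t_i].$$
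Thus (10) holds, with mean-zero functions $\psi_i^d\in C_c^\infty$. Both systems are Bessel by Lemma 2.

For $k\in\mathbb Z^n$, take the entry of (10) with $\gamma\equiv\pi k$ modulo $2\pi$, multiply it by $\overline{\widehat\phi(\omega+\pi k)}$, and replace $\omega$ by $\omega/2$. This gives
$$S_k(\omega)=\begin{cases}A_{k/2}(\omega/2)-A_k(\omega),&k\in2\mathbb Z^n,\\-A_k(\omega),&k\notin2\mathbb Z^n.\end{cases}$$
Both sums in (8) now telescope. Since $A_0$ is continuous with $A_0(0)=1$, $F$ tends to zero at infinity, and $\widehat\phi$ is bounded, (8) holds for every $\omega\ne0$. Result 1 gives (a).

**(b)⇒(c).** *Step 1: identity (10) is necessary.* Take any $r>0$ with $2^r>\|\tau_c\|_\infty$, and a dual as in (b). In analogy with the fundamental function of [13], [5], define
$$F(\omega):=\sum_{j\ge0}\sum_iG_i(2^j\omega)\,\overline{t_i(2^j\omega)}\prod_{l=0}^{j-1}\overline{\tau_c(2^l\omega)},\qquad\omega\ne0.$$
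The series converges locally uniformly, and
$$|F(\omega)|\le C|\omega|^{-r}. \tag{11}$$
Splitting off the term $j=0$ gives the entry $\gamma=0$ of (10). The refinement equation gives
$$A_k(\omega)=\sum_{j\ge1}S_{2^jk}(2^j\omega),\qquad k\in\mathbb Z^n.$$

For $k\in\mathbf E\setminus0$, the second equation in (8) therefore reads $S_k+A_k=0$. Evaluated at $2\omega$, this is the entry $\gamma=\pi k$ of (10), multiplied by $\overline{\widehat\phi(\omega+\gamma)}$. That factor is real-analytic and not identically zero, so it is nonzero almost everywhere. By continuity, (10) holds for all $\omega\ne0$.

The first equation in (8) gives
$$F\,\overline{\widehat\phi}=1-\sum_{j\le0}S_0(2^j\cdot).$$
As $S_0$ is smooth and $S_0(0)=0$, the right side is a $C^\infty$ function on $\mathbb R^n$ with value 1 at the origin. Setting $F(0):=1$ thus makes $F$ continuous everywhere and $C^\infty$ wherever $\widehat\phi\ne0$.

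*Step 2: identity (6).* Since $X(\Psi^d)$ is Bessel, $G_i(0)=0$; see the sentence following (14). Near the origin we may therefore write $G_i/F=\sum_lg_{i,l}(1-z_l)$ with smooth $g_{i,l}$. After division by $F$, (10) expresses $\delta$ as a smooth combination of $[\tau_c]$ and the rows $(1-z_l)[t_i]$.

Lemma 3 now gives (6) with $p(0)=1$ and $a_i(0)=0$. Its entry $\gamma=0$ at the origin shows that $q(0)=1$. We fix these $p,q,a_i$ from now on.

*Step 3: identity (7).* Let $\mathfrak a$ be the ideal of all $c\in\mathcal T$ with $c\delta\in\sum_i\mathcal T[t_i]$. Let $\zeta_1,\dots,\zeta_m$ generate it, and put $\zeta:=\sum_k|\zeta_k|^2\in\mathfrak a$. We must show that $\zeta$ vanishes identically on no line. Suppose otherwise. By Lemma 4(i), all of $\mathfrak a$ then vanishes on a line $\mathbb R\theta$ with $\theta\in\mathbb Z^n$.

Let $r$ be any exponent admitted in Step 1, with its own $F$ and $G_i$. Eliminating $[\tau_c]$ between (6) and (10) gives
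$$\big(qF-pF(2\cdot)\big)\,\delta=\sum_i\big(qG_i-a_iF(2\cdot)\big)[t_i].$$
Take $\omega_0\in\mathbb R\theta$ with $\widehat\phi(\omega_0)\widehat\phi(2\omega_0)\ne0$. All the coefficients above are smooth near $\omega_0$. If $qF-pF(2\cdot)$ were nonzero at $\omega_0$, Lemma 3 would produce an element of $\mathfrak a$ that is nonzero at $\omega_0$, which is impossible. Such points $\omega_0$ are dense in the line, because $\widehat\phi$ is analytic and $\widehat\phi(0)=1$. Hence
$$p(x\theta)F(2x\theta)=q(x\theta)F(x\theta),\qquad x\in\mathbb R. \tag{12}$$

We finish with the classical invariant-cycle argument (cf. [3, Section 7.1]). The trigonometric polynomial $x\mapsto(pq)(x\theta)$ has finitely many zeros modulo $2\pi$, and $0$ is not one of them. So there is an odd prime $P$ such that, with $x_0:=2\pi/P$, it has no zero in $[0,x_0]\cup x_0\mathbb Z$. Let $c>0$ be the minimum of $|q/p|$ on $x_0\mathbb Z\theta$. Neither $P$ nor $c$ depends on $r$.

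If $F(x_0\theta)=0$, then (12) gives $F(2^{-j}x_0\theta)=0$ for all $j\ge0$, contradicting $F(0)=1$. So (12) yields
$$|F(2^jx_0\theta)|\ge c^j|F(x_0\theta)|>0,\qquad j\ge0.$$
Comparison with (11) gives $2^{-r}\ge c$. This is false for large $r$, and (c) follows. □

## Appendix II. Proof of Lemma 2

For compactly supported $g\in L_2(\mathbb R^n)$, Parseval's identity gives
$$\sum_k|\langle f,g_{j,k}\rangle|^2=\frac{2^{jn}}{(2\pi)^n}\int_{[-\pi,\pi]^n}\Big|\sum_k\widehat f\big(2^j(\omega+2\pi k)\big)\overline{\widehat g(\omega+2\pi k)}\Big|^2d\omega. \tag{13}$$

Suppose that $g\in W_2^\sigma$ with $\sigma>0$, and that $\widehat g=O(|\omega|^m)$ at the origin, with $m\ge1$. Put $w(\omega):=\min\{|\omega|^{2m},|\omega|^{-2\sigma}\}$. Let $\varrho\in C_c^\infty$ equal 1 on the support of $g$. From $\widehat g=(2\pi)^{-n}\widehat g*\widehat\varrho$ we obtain
$$(1+|\omega|)^{2\sigma}|\widehat g(\omega)|^2\le C\int(1+|\xi|)^{2\sigma}|\widehat g(\xi)|^2\,(1+|\omega-\xi|)^{2\sigma}|\widehat\varrho(\omega-\xi)|\,d\xi .$$
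Since $\widehat\varrho$ decays rapidly, the $2\pi$-periodization of the left side is bounded. In view of the zero at the origin, so is the periodization of $|\widehat g|^2/w$.

By the Cauchy–Schwarz inequality, (13) is therefore at most $C\int|\widehat f(\omega)|^2w(2^{-j}\omega)\,d\omega$. For $-\sigma<\alpha<m$ we have $\sum_j4^{j\alpha}w(2^{-j}\omega)\le C|\omega|^{2\alpha}$. Thus $X(\{g\})$ satisfies (3) in this range.

It follows that a finite-mask system satisfies (3) for $0\le\alpha<s(\Psi)$. A system generated by mean-zero $C_c^\infty$ functions satisfies it for all $\alpha<1$. In particular, both are Bessel.

Next, let $\widehat f$ be the characteristic function of the unit ball. For $j\ge0$ and any $g\in L_2(\mathbb R^n)$, Parseval's identity gives
$$\sum_k|\langle f,g_{j,k}\rangle|^2=(2\pi)^{-n}\int_{|\omega|\le1}|\widehat g(2^{-j}\omega)|^2d\omega. \tag{14}$$
Hence a generator of a Bessel system with continuous Fourier transform has $\widehat g(0)=0$. If $g\in\Psi$ has exactly $s(\Psi)$ vanishing moments, then (14) is at least $c\,4^{-js(\Psi)}$ for large $j$. So (3) fails for $\alpha\ge s(\Psi)$, and $s_J=s(\Psi)$.

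Finally, let $\Psi^d\subset C_c^\infty$ generate a dual. Its members have mean zero, as just shown. Let $\alpha\ge0$, $f\in L_2(\mathbb R^n)$ and $\widehat g\in C_c^\infty(\mathbb R^n\setminus0)$. By (5),
$$|\langle f,g\rangle|\le\|f\|_{\Psi,\alpha}\,\|g\|_{\Psi^d,-\alpha}\le C\,\|f\|_{\Psi,\alpha}\,|g|_{-\alpha}.$$
Taking the supremum over such $g$ with $|g|_{-\alpha}\le1$ gives (4). □
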